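# Fair Orientations with Bounded Weights: The Limits of Treewidth and Treedepth

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Christodoulou, Fiat, Koutsoupias and Sgouritsa, agents are the vertices of a multigraph and every edge is a good that must go to one of its endpoints. For additive valuations, Kanellopoulos, Nemery, Pergaminelis, Sotiriou and Vasilakis showed that deciding whether an envy-free (EF) or EFX orientation exists is fixed-parameter tractable in treewidth plus the largest *total* weight shared by two agents. They asked whether the largest weight of a *single* edge suffices.

We show that it does not, unless FPT = W[1], and we classify every fixed finite set of permitted value pairs. EF orientation is fixed-parameter tractable in treewidth if the edges valued by both endpoints are symmetric and their weights form a divisibility chain. In every other case, for example for symmetric weights in $\{2,3\}$, it is W[1]-hard already in the vertex-deletion distance to disjoint paths.

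In contrast, the problem is fixed-parameter tractable in treedepth plus maximum weight. For a fixed set of value pairs, the dependence on the treedepth is $2^{O(\mathrm{td})}$ for divisibility chains, $2^{O(\mathrm{td}^2)}$ for other symmetric weights, and $2^{O(\mathrm{td}\cdot 2^{\mathrm{td}})}$ in the remaining cases. Under the ETH, these cannot be improved to $2^{o(\mathrm{td})}$ (for chains of at least two weights), $2^{o(\mathrm{td}^2)}$ and $2^{o(2^{\mathrm{td}})}$, respectively. The algorithms extend to EFX and to minimum charity. The lower bounds extend to EFX when edges of weight zero are permitted.

## 1 Introduction

An allocation of indivisible goods is envy-free (EF) if nobody prefers another agent's bundle to their own. It is envy-free up to any good (EFX) if every such preference disappears once any single good is removed from the other bundle. Christodoulou, Fiat, Koutsoupias and Sgouritsa [5] considered instances in which each good matters to only two agents, so that the goods form the edges of a graph. An allocation that gives each edge to an endpoint is an *orientation*. Neither EF nor EFX orientations always exist.

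Kanellopoulos, Nemery, Pergaminelis, Sotiriou and Vasilakis [12] decide the existence of both in time $W^{O(\mathrm{tw})}(n+m)^{O(1)}$ on multigraphs of treewidth $\mathrm{tw}$. Here $W$ is the *maximum shared weight*, the largest value that an agent has for a set of parallel edges. They also prove hardness for treewidth alone, using edges of polynomially large weight. This leaves open the case of many parallel edges of small weight, and they ask whether $W$ can be replaced by the maximum weight $w$ of one edge [12, Section 5].

There is a reason to hope so. Parallel edges of small weight can always be divided almost evenly, so large numbers might seem irrelevant. We show that envy-freeness can nevertheless amplify a small imbalance along a path. Depending on the permitted weights, the imbalance that can be forced stays bounded, grows linearly, or grows exponentially with the length of the path. These three rates govern the complexity of the problem.

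### 1.1 Related Work

**Orientations.** Deciding whether an EFX orientation exists is NP-complete [5]. Its parameterized complexity was studied by Deligkas, Eiben, Goldsmith and Korchemna [8] and by Blažej, Gupta, Ramanujan and Strulo [2], whose results include an algorithm for symmetric binary instances of bounded treewidth. Afshinmehr et al. [1] and Hsu [11] prove NP-hardness on bipartite multigraphs, the latter with only two weights. EF orientations with binary values can be found in polynomial time, by Misra and Sethia [15] for simple graphs and by [12] for multigraphs. More recent hardness results concern other fairness notions [9, 18]. To our knowledge, the question on treewidth plus maximum weight has remained open.

**Charity.** The problem of leaving as few edges as possible unoriented was introduced in [12]. The treewidth algorithms given there solve this more general problem, and so do ours.

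**Techniques.** An agent who has secured enough value from one neighbor can accept an uneven division with the others. This idea appears in [12, Observation 4] and, together with cut-and-choose, in [11, Lemma 8]. We use a quantitative form of it to repair a given orientation. Our dynamic program stores revenues and demands as in [12], after compressing them.

Knop, Pilipczuk and Wrochna [13] proved a double-exponential lower bound for integer programming by encoding a number $s$ with dual treedepth $O(\log\log s)$. Our double-exponential bound follows the same principle, with envy constraints in place of equations. Foucaud et al. [10] give double-exponential bounds for other problems in NP. Divisibility chains are a classical tractable case of bin packing [6].

### 1.2 Our Contributions

The *type* of an edge is the pair of its values for its two endpoints. It is *positive* if neither value is zero. A set of types is *skewed* if it contains a positive type with two different values. Otherwise, it is *divisible* if the weights of its positive types form a divisibility chain, and *intermediate* if they do not. Thus symmetric weights $\{1,2,6\}$ are divisible, symmetric weights $\{2,3\}$ are intermediate, and the single type "1 for one endpoint, 2 for the other" is skewed.

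In Section 3.1 we bound how unevenly parallel edges ever need to be divided. If paths have at most $L$ vertices, the bound is $5w$, $O(wL)$ and $w^{O(L)}$ for divisible, intermediate and skewed instances, respectively (Theorem 6).

In Section 3.2 we construct paths that force linear growth for *every* intermediate set of types, and exponential growth for *every* skewed one. These paths give our lower bounds (Theorems 11 and 12). In particular, the question of [12] has a negative answer unless FPT = W[1]. Under the ETH, the exponent of their $(n+m)^{O(\mathrm{tw})}$ algorithm for polynomial weights is asymptotically optimal even for constant weights.

In Section 3.3 we turn Theorem 6 into algorithms. They achieve the improvement asked for in [12] on divisible instances, and they are fixed-parameter algorithms for treedepth plus maximum weight on all instances. Section 4 treats EFX. Tables 1 and 2 summarize the results.

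| Types | Running time | In terms of treedepth, for fixed $w$ |
|---|---|---|
| Divisible | $w^{O(\mathrm{tw})}$ | $2^{O(\mathrm{td})}$ |
| Intermediate | $(wL)^{O(\mathrm{tw})}$ | $2^{O(\mathrm{td}^2)}$ |
| Skewed | $w^{O(L\cdot\mathrm{tw})}$ | $2^{O(\mathrm{td}\cdot 2^{\mathrm{td}})}$ |

*Table 1: Algorithms for EF and EFX Orientation and their minimum-charity versions. Factors $(n+m)^{O(1)}$ are omitted.*

| Fixed set of types | Treewidth | Dependence on treedepth excluded by the ETH |
|---|---|---|
| Divisible, at least two positive types | (in FPT) | $2^{o(\mathrm{td})}$ |
| Intermediate | W[1]- and XALP-hard | $2^{o(\mathrm{td}^2)}$ |
| Skewed | W[1]- and XALP-hard | $2^{o(2^{\mathrm{td}})}$ |

*Table 2: Lower bounds for EF Orientation. They hold for EFX Orientation if the type $\{0,0\}$ is permitted.*

## 2 Preliminaries

We write $[x,y]$ for the set of integers from $x$ to $y$, and $[x]=[1,x]$. Logarithms are binary. Statements marked (★) are proved in the appendix.

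Structural parameters of a multigraph are those of its underlying simple graph. We write $\mathrm{tw}$ for treewidth, $\mathrm{td}$ for treedepth, and $\mathrm{dp}$ for the least number of vertices whose deletion leaves a disjoint union of paths. Treewidth, pathwidth and feedback vertex number are at most $\mathrm{dp}+1$. We use the following standard facts [16]:

- $\mathrm{tw}<\mathrm{td}$;
- adding a vertex raises the treedepth by at most one;
- a path on $p$ vertices has treedepth $\lceil\log(p+1)\rceil$, so every path in a graph has fewer than $2^{\mathrm{td}}$ vertices.

For parameterized complexity see [7]. Hardness for the classes XNLP and XALP is preserved by parameterized logspace reductions; see [12, Appendix A]. We use the Exponential Time Hypothesis (ETH) in the following form [7, Chapter 14]: for some $\varepsilon>0$, 3-SAT cannot be solved in time $2^{\varepsilon N}N^{O(1)}$, where $N$ counts variables and clauses together.

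### 2.1 Model and Problem Definitions

An instance is a loopless multigraph $G=(V,E)$ with $n$ vertices and $m$ individually listed edges. Each vertex $x$ has an additive valuation $v_x$ with non-negative integer values, which is zero on edges not incident to $x$. The set of edges between $x$ and $y$ is $E_{xy}$. If it is non-empty, we call it a *link*.

A *partial orientation* gives pairwise disjoint bundles $X_x$ of incident edges to the vertices. The remaining edges are *donated*. An *orientation* donates nothing. The *share* of $x$ in a link $E_{xy}$ is $X_x\cap E_{xy}$.

**Definition 1 (Fairness).** Vertex $x$ *envies* $y$ if $v_x(X_x)<v_x(X_y)$. It *strongly envies* $y$ if $v_x(X_x)<v_x(X_y\setminus\{e\})$ for some $e\in X_y$. A partial orientation is *EF* if there is no envy, and *EFX* if there is no strong envy.

EF Orientation asks whether an EF orientation exists. Min-Charity EF Orientation asks for the least number of donated edges in a partial EF orientation. The two EFX problems are analogous.

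**Definition 2 (Types).** The *type* of $e\in E_{xy}$ is the unordered pair $\{v_x(e),v_y(e)\}$. The edge and its type are *positive* if both values are. A finite set $\Gamma$ of types is

- *skewed*, if it contains a type $\{a,b\}$ with $0<a<b$;
- *divisible*, if it is not skewed and $a\mid b$ whenever $\{a,a\},\{b,b\}\in\Gamma$ and $0<a<b$;
- *intermediate*, otherwise.

A *$\Gamma$-instance* uses only types from $\Gamma$. We apply the three adjectives to an instance according to the set of types it uses.

Throughout, $w$ is the largest value of an edge, raised to $2$ if it is smaller. We let $\rho\in\mathbb Q$ be the largest ratio between the two values of a positive edge, with $\rho=1$ if there is no such edge. Thus $1\le\rho\le w$. Finally, $L$ is an upper bound on the number of vertices of a path in $G$.

## 3 EF Orientations

Given a partial orientation and vertices $x\neq y$, define
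$$r_{xy}=v_x(X_x\cap E_{xy}),\qquad q_{xy}=v_x(X_y\cap E_{xy}),\qquad \delta_{xy}=q_{xy}-r_{xy}.$$
We call $r_{xy}$ the *revenue* and $\delta_{xy}$ the *deficit* of $x$ on $E_{xy}$. Since $v_x(X_y)=q_{xy}$, we have the following.

**Observation 3.** Vertex $x$ does not envy $y$ if and only if $\delta_{xy}\le\sum_{z\ne y}r_{xz}$. Redistributing the oriented edges of $E_{xy}$ between $x$ and $y$ preserves $r_{xy}+q_{xy}$ and affects no revenue or deficit on another link.

### 3.1 Orientations with Small Deficits

If the instance is divisible, let $c$ be the largest weight of a positive edge ($c=1$ if there is none), and let every $\lambda_t$, $t\ge0$, be the least multiple of $c$ that is at least $w$. Otherwise, let $\lambda_t=w(1+\rho+\dots+\rho^t)$. Put
$$D=\lceil 2\rho\lambda_L\rceil+w.$$
Then $D\le5w$ for divisible instances, $D=(2L+3)w$ for intermediate ones, and $D\le w^{O(L)}$ for skewed ones.

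We will show that deficits above $D$ are never needed. The basic operation lowers one deficit. The neighbor may lose value, but in that case it retains a large revenue.

**Lemma 4 (Trimming).** Suppose $\delta_{xy}>\theta\ge w$. The oriented edges of $E_{xy}$ can be redistributed so that the new (primed) values satisfy the following.

1. $\delta'_{xy}\le\theta$ and $\delta'_{yx}\le0$.
2. If $r'_{yx}<r_{yx}$, then $r'_{yx}\ge(\delta_{xy}+\theta-2w)/(2\rho)$.
3. If $r'_{yx}<r_{yx}$, the instance is divisible, and $c\mid\theta$, then $r'_{yx}\ge\theta$.

*Proof.* List the edges in the share of $y$ that have positive value for $x$, in non-decreasing order of $v_y$. Move them to $x$ one at a time until the deficit of $x$ is at most $\theta$. This happens at the latest when the list is exhausted. Let $\delta$ be the deficit reached, and let $Y$ be the set of listed edges that were not moved.

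A move lowers the deficit by at most $2w$. Hence $\theta-2w<\delta\le\theta$, and so $|\delta|\le\theta$. If the deficit of $y$ is now positive, swap the two shares. The swap negates both deficits and increases the revenue of $y$. This proves (1), and in either case $r'_{yx}\ge v_y(Y)$.

Suppose $r'_{yx}<r_{yx}$. Then some moved edge has positive value for $y$. By the order of the list, the last moved edge $e$ and all edges of $Y$ are positive. Therefore $v_y(Y)\ge v_x(Y)/\rho$. Moreover,
$$2v_x(Y)=r_{xy}+q_{xy}+\delta>\delta_{xy}+\theta-2w,$$
which proves (2).

For (3), let $s$ be the weight of $e$. It divides $\theta$. It also divides the weight of every edge of $Y$, as these weights are at least $s$. The deficit exceeded $\theta$ just before $e$ was moved, so $v_x(Y)+s>\theta$. It follows that $v_y(Y)=v_x(Y)\ge\theta$. ∎

We say that $x$ *trims $E_{xy}$ to $\theta$*, and that $y$ is *hurt* if $r'_{yx}<r_{yx}$. A trim increases the revenue of $x$ and strictly decreases the potential
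$$\Phi=\sum_{x\ne y}\max\{0,\delta_{xy}\},$$
where the sum is over ordered pairs.

A hurt vertex may become envious and have to trim its own links. The next lemma controls this cascade. We state it in a form that will also serve for EFX.

**Lemma 5 (Repair).** Let $O$ be a partial orientation, and let $i,j$ satisfy $\delta_{ij}>D$ and $v_i(X_i)\ge v_i(X_j)-w$. There are a partial orientation $O'$ with the same donated edges and a set $S\ni i$ of vertices such that:

1. $\Phi(O')<\Phi(O)$;
2. no vertex of $S$ is envious in $O'$;
3. $r'_{xy}\ge r_{xy}$ and $q'_{xy}\le q_{xy}$ for all $x\notin S$ and all $y$;
4. if $y\ne i$ and $X_y\subseteq E_{xy}$ for some $x\notin S$, then $X'_y=X_y$.

*Proof.* Each vertex that enters $S$ is assigned a *level* and a *support* link, which never change.

First, $i$ enters $S$ with level $L$ and support $E_{ij}$, and trims $E_{ij}$ to $w$. Its revenue on this link becomes at least $(D-w)/2\ge\lambda_L$. If $j$ is hurt, it retains at least $(D-w)/(2\rho)\ge\lambda_L$ by Lemma 4(2). In that case $j$ enters $S$ with level $L-1$ and support $E_{ij}$.

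Then we apply the following rule for as long as possible.

> If $x\in S$ has level $t$ and $\delta_{xy}>\lambda_t$, then $x$ trims $E_{xy}$ to $\lambda_t$. If this hurts $y$ and $y\notin S$, then $y$ enters $S$ with level $t-1$ and support $E_{xy}$.

The supports of the vertices of $S\setminus\{i\}$ form a tree rooted at $i$. A vertex of level $t$ is joined to $i$ by a path on $L-t+1$ vertices, so all levels are at least $1$.

A vertex hurt by the rule retains revenue at least $\lambda_{t-1}$ on the trimmed link. For divisible instances this is Lemma 4(3). For the others it follows from Lemma 4(2), since $(2\lambda_t-2w)/(2\rho)=\lambda_{t-1}$.

By Lemma 4(1), neither endpoint can apply the rule to a link that has already been trimmed. Hence the process terminates, and a vertex of level $t$ ends with revenue at least $\lambda_t$ on its support. Let $O'$ be the result.

Statement (1) holds because each trim decreases $\Phi$. Statement (3) holds because a vertex outside $S$ never trims and is never hurt.

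For (2), let $x\in S$ have level $t$ and support $E_{xy}$. For $z\ne y$ we have $\delta'_{xz}\le\lambda_t\le r'_{xy}$, so $x$ does not envy $z$. If $x\ne i$, then $\delta'_{xy}\le0$, so $x$ does not envy $y$ either.

It remains to check that $i$ does not envy $j$. As $\delta'_{ij}\le w$, it suffices to show that $\sum_{z\ne j}r'_{iz}\ge w$. In $O$, the hypothesis gives $\sum_{z\ne j}r_{iz}\ge\delta_{ij}-w\ge w$. If $i$ is never hurt, this sum does not decrease. If $i$ is hurt, this happens on a link other than $E_{ij}$, and on that link $i$ retains at least $\lambda_0\ge w$.

For (4), suppose some link at $y$ is trimmed, and consider the first such trim. Since $y\ne i$, vertex $y$ is not yet in $S$. So the trim is made by a neighbor $z\in S$, and $z\ne x$. But $y$ holds no edge of $E_{zy}$, so $\delta_{zy}\le0$, a contradiction. ∎

**Theorem 6 (Small deficits).** For every partial EF orientation there is one with the same donated edges in which all deficits are at most $D$.

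*Proof.* Among the partial EF orientations with these donated edges, take one that minimizes $\Phi$. If some deficit exceeds $D$, apply Lemma 5. The result is EF by (2) and (3), and has smaller potential by (1), a contradiction. ∎

### 3.2 Hardness Results

Fix a set $\Gamma$ of types that is not divisible. Constants hidden in $O(\cdot)$ may depend on $\Gamma$. We choose integers $0<a<b$ and $a'$ as follows.

- If $\Gamma$ is intermediate, take $\{a,a\},\{b,b\}\in\Gamma$ with $a\nmid b$, and put $a'=a$.
- If $\Gamma$ is skewed, take $\{a,b\}\in\Gamma$, and put $a'=b$.

In both cases $\{a,a'\}\in\Gamma$. Our main gadget turns the loss of a single edge into a large deficit.

**Definition 7 (Pump).** A *pump* of *length* $\ell$ and *strength* $T$ consists of vertices $y_0,\dots,y_\ell$ and links $B_1,\dots,B_\ell$ of positive edges. Link $B_t$ joins $y_{t-1}$ and $y_t$, and we require $|B_1|=1$ and $v_{y_\ell}(B_\ell)=T$. Call an orientation of these links *admissible* if none of $y_1,\dots,y_{\ell-1}$ is envious. We further require:

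- **(P1)** In every admissible orientation that gives $B_1$ to $y_0$, vertex $y_\ell$ receives nothing.
- **(P2)** The *tight* orientation, which gives each $B_t$ entirely to $y_{t-1}$, is admissible.
- **(P3)** Some admissible orientation, called *slack*, gives $y_\ell$ value at least $T/2$.

We call $y_0$ the *start* and $y_\ell$ the *end* of the pump.

**Lemma 8.** For every $M\ge2b$ there is a pump with types in $\Gamma$, strength $T$ with $M\le T=O(M)$, and $O(M^2)$ edges. Its length satisfies $2\le\ell=O(M)$. If $\Gamma$ is skewed, then $\ell=O(\log M)$.

*Proof.* **Intermediate case.** Let $b=T_1<T_2<\cdots$ be the integers that are at least $b$ and congruent to $0$ or $b$ modulo $a$. These two residues differ, so
$$T_{t+1}-a<T_t<T_{t+1}.$$
Let $B_t$ be a set of symmetric edges of total weight $T_t$. It contains one edge of weight $b$ if $a\nmid T_t$, and all its other edges have weight $a$. Stop at the first $\ell$ with $T_\ell\ge M$.

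Suppose $y_{t-1}$ receives all of $B_t$, where $t<\ell$. Then $y_t$ needs value $T_t$ from $B_{t+1}$. If it misses even one edge, it gets at most $T_{t+1}-a<T_t$. So it receives all of $B_{t+1}$, and (P1) follows by induction. Property (P2) holds because $T_{t+1}>T_t$.

For (P3), give $B_1$ to $y_1$. For $t\ge2$, link $B_t$ contains an edge of weight $a$; give one such edge to $y_{t-1}$ and the rest of $B_t$ to $y_t$. For $1\le t<\ell$, vertex $y_t$ then has value at least $T_t$. It values its neighbors' shares at no more than $a$ and $T_{t+1}-a$, both less than $T_t$. The end receives $T_\ell-a\ge T_\ell/2$.

**Skewed case.** Let $n_1=1$ and $n_{t+1}=\lceil bn_t/a\rceil$. Link $B_t$ has $n_t$ edges, each worth $a$ to $y_{t-1}$ and $b$ to $y_t$. Stop at the first $\ell$ with $bn_\ell\ge M$. As $n_t\ge(b/a)^{t-1}$, we have $\ell=O(\log M)$.

If $y_{t-1}$ receives all of $B_t$, then $y_t$ is non-envious exactly when it receives all $\lceil bn_t/a\rceil$ edges of $B_{t+1}$. This gives (P1) and (P2).

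For (P3), give $\lceil n_t/2\rceil$ edges of $B_t$ to $y_t$ and the rest to $y_{t-1}$. For $1\le t<\ell$, vertex $y_t$ has a non-positive deficit and revenue at least $b$ on $B_t$. Its deficit on $B_{t+1}$ is at most $a$. By Observation 3 it is not envious. ∎

**Remark 9.** For fixed non-divisible $\Gamma$, Theorem 6 is tight up to a constant factor. Join the end of a pump to a new leaf by $2\lceil T/a\rceil$ edges, each worth $a$ to the end and $a'$ to the leaf. The result is a path on $L=\ell+2$ vertices. The tight orientation, together with an equal division of the last link, is EF. By (P1), every EF orientation has a deficit of $T$. Here $T=\Omega(L)$ in the intermediate case. In the skewed case $T=\Omega(\rho^L)$, if $b/a$ is chosen as the largest ratio in $\Gamma$.

All our reductions for non-divisible types pass through the following problem.

> **Switch Covering**
>
> **Instance:** A set $H$ of *hubs* with targets $c_h$, a set $J$ of *switches*, and supplies $\alpha(s,p,h)$ for $s\in J$, $p\in\{0,1\}$, $h\in H$. All numbers are non-negative integers written in unary.
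>
> **Goal:** Decide whether some $\sigma\colon J\to\{0,1\}$ satisfies $\sum_{s}\alpha(s,\sigma(s),h)\ge c_h$ for all $h\in H$.

Let $A$ be one plus the sum of all targets and supplies.

**Lemma 10.** There is a logspace reduction from Switch Covering to EF Orientation on $\Gamma$-instances. Its output $G$ has $H\subseteq V(G)$ and the following properties, where $\ell$ is the length of the pump of Lemma 8 for $M=2bA$.

1. $n+m=O((|H|+|J|)A^2)$.
2. $G-H$ is a disjoint union of paths with at most $2\ell+3$ vertices each. Hence $\mathrm{dp}\le|H|$ and $\mathrm{td}\le|H|+\log\ell+3$.
3. The set $H$ is independent. The neighborhood in $H$ of each of these paths is a single hub, or the set of hubs for which one particular switch has a positive supply.

*Proof.* All pumps below are copies of this pump. Let $T$ be its strength, and put $R=\lceil T/a\rceil$ and $R'=\lceil T/a'\rceil$. Both are at least $2A$.

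For each hub $h$, create a pump whose end is $h$. For each switch $s$, create two pumps with a common start $o_s$. Their ends $z_{s,0}$ and $z_{s,1}$ are called *ports*.

All further edges have type $\{a,a'\}$ and are called *ordinary*. A port values its ordinary edges at $a$, and a hub values its ordinary edges at $a'$.

- Join $z_{s,p}$ to each hub $h$ by $\alpha(s,p,h)$ edges.
- Join each port $z=z_{s,p}$ to a new leaf by $2g_z$ edges, where $g_z=R-\sum_h\alpha(s,p,h)\ge A$.
- Join each hub $h$ to a new leaf by $2g_h$ edges, where $g_h=R'-c_h\ge A$.

Properties (1)–(3) are immediate. The pumps are generated by recurrences on numbers of size $O(A)$, so logarithmic space suffices.

(⇒) Let $\sigma$ be a solution. Divide the link of every new leaf equally. Give the slack orientation to the pumps that end in the ports $z_{s,\sigma(s)}$, and the tight orientation to all other pumps. The ports $z_{s,\sigma(s)}$ give all their port–hub edges to the hubs, while the other ports keep all of theirs.

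The new leaves and the inner vertices of the pumps are not envious. Each start has one edge or two equally valued edges, and it receives at least one, so it is not envious.

Each port and each hub holds at least $A$ ordinary edges, while a port–hub link has fewer than $A$. So there is no envy across these links, and there is none across the equally divided links.

It remains to consider the end of each pump and its predecessor. The end of a slack pump has a non-positive deficit on $B_\ell$. A port at the end of a tight pump holds $R$ ordinary edges, and a hub holds at least $g_h+c_h=R'$. Both therefore have value at least $T$. The orientation is EF.

(⇐) Consider an EF orientation. Every new leaf receives at least half of its edges, and every start receives at least one edge.

For each switch $s$, choose $\sigma(s)$ so that $o_s$ receives the first edge of the pump ending in $z=z_{s,1-\sigma(s)}$. By (P1), $z$ receives nothing from that pump, so it needs $R$ ordinary edges. At most $g_z$ come from its leaf. Hence $z$ keeps all its port–hub edges.

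By (P1) again, each hub $h$ needs $R'$ ordinary edges, of which at most $g_h$ come from its leaf. So at least $c_h$ come from the ports $z_{s,\sigma(s)}$, and $\sigma$ is a solution. ∎

We obtain instances of Switch Covering from *Vector Subset Sum*. Here we are given vectors $x_s\in\mathbb N^k$ and a target $\tau\in\mathbb N^k$ in unary, and we ask whether some subfamily sums to $\tau$. We may assume $\tau\le\sum_sx_s$ coordinatewise.

Create a switch for each vector, and two hubs $h^+,h^-$ for each coordinate $h$. Switch $s$ supplies $x_s[h]$ to $h^+$ in position $1$, and $x_s[h]$ to $h^-$ in position $0$. The targets are $\tau[h]$ for $h^+$ and $\sum_sx_s[h]-\tau[h]$ for $h^-$. All targets are met exactly when the vectors in position $1$ sum to $\tau$. Thus dimension $k$ yields $|H|=2k$.

**Theorem 11.** Let $\Gamma$ be a finite set of types that is not divisible. On $\Gamma$-instances, EF Orientation is W[1]-hard parameterized by $\mathrm{dp}$, XNLP-hard parameterized by pathwidth, and XALP-hard parameterized by treewidth.

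If $\Gamma$ is skewed and $0<\varepsilon<1$, it has no algorithm with running time $2^{(2-\varepsilon)^{\mathrm{td}}}(n+m)^{O(1)}$ unless FPT = W[1].

*Proof.* We use a standard encoding of the W[1]-hard problem Multicolored Clique [7]. Let its color classes $V_1,\dots,V_\kappa$ be copies of $[\nu]$, with $\nu\ge2$. Take a coordinate for each color, each unordered pair of distinct colors, and each ordered pair of distinct colors. Their targets are $1$, $1$ and $\nu$, respectively. The vectors have the following non-zero entries.

- A vertex $x\in V_s$ has $1$ in coordinate $s$, and $x$ in every coordinate $(s,t)$.
- An edge between $x\in V_s$ and $y\in V_t$ has $1$ in coordinate $\{s,t\}$, $\nu-x$ in $(s,t)$, and $\nu-y$ in $(t,s)$.

A solution selects one vertex per color and one edge per pair of colors. The ordered coordinates say exactly that the selected edges join the selected vertices. Lemma 10 now gives an equivalent $\Gamma$-instance with $\mathrm{dp}\le|H|=O(\kappa^2)$.

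If $\Gamma$ is skewed, this instance has $2^{\mathrm{td}}\le8\cdot2^{|H|}\ell\le g(\kappa)\log\nu$ for a computable function $g$. With $\gamma=\log(2-\varepsilon)\in(0,1)$, the weighted AM–GM inequality gives
$$(2-\varepsilon)^{\mathrm{td}}\le(g(\kappa)\log\nu)^\gamma\le\log\nu+g(\kappa)^{\gamma/(1-\gamma)}.$$
An algorithm with the stated running time would therefore place Multicolored Clique in FPT.

For the other two claims we start, as [12] does, from Target Outdegree Orientation. Its input is a simple graph with unary edge weights and vertex targets. It asks for an assignment of each edge to an endpoint under which every vertex gets exactly its target weight. It is XNLP-hard for pathwidth and XALP-hard for treewidth [3, 4].

We may assume that the targets sum to the total edge weight, so "exactly" can be replaced by "at least". Make each vertex a hub, and each edge a switch that supplies its weight to one endpoint or the other. Apply Lemma 10. By property (3), the neighbors of each path of $G-H$ lie in one bag of a decomposition of the original graph. Next to this bag, insert a sequence of copies of it, each extended by at most two consecutive vertices of the path. Pathwidth and treewidth thus grow by at most $2$. ∎

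**Theorem 12.** Assume the ETH, and let $\Gamma$ be a finite set of types that is not divisible. On $\Gamma$-instances, EF Orientation cannot be solved

1. in time $f(\mathrm{dp})(n+m)^{o(\mathrm{dp})}$ or $f(\mathrm{tw})(n+m)^{o(\mathrm{tw})}$, for any function $f$;
2. in time $2^{o(\mathrm{td}^2)}(n+m)^{O(1)}$;
3. in time $2^{o(2^{\mathrm{td}})}(n+m)^{O(1)}$, if $\Gamma$ is skewed.

*Proof.* Take a 3-SAT formula with $N$ variables and clauses in total. We use the textbook encoding into subset sum, with one coordinate for each variable and each clause. A literal gives the 0/1 vector marking its variable and the clauses that contain it. Each clause also gives two copies of its unit vector. The target is $1$ on variables and $3$ on clauses. This instance is solvable exactly when the formula is satisfiable.

For $k\le N$, divide the coordinates into $k$ blocks of size at most $\lceil N/k\rceil$, and read each block as a number in base $6$. Each original coordinate sums to at most $5$ over all vectors, so no carries occur. We obtain an equivalent instance of dimension $k$. Lemma 10 turns it into a $\Gamma$-instance with
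$$A,\ n+m\le N^{O(1)}2^{O(N/k)},\qquad \mathrm{dp}\le2k,\qquad \mathrm{td}\le2k+\log\ell+3.$$
The construction time obeys the first bound as well. The hidden constants do not depend on $k$.

For (1), take $k$ constant and recall that $\mathrm{tw}\le 2k+1$. The supposed algorithm decides the formula in time $2^{\varepsilon_kN}$ times a polynomial in $N$, where $\varepsilon_k\to0$ as $k\to\infty$. A large enough $k$ contradicts the ETH.

For (2), take $k=\lceil\sqrt N\rceil$. Since $\ell=O(A)$, we get $\mathrm{td}=O(\sqrt N)$ and $n+m=2^{O(\sqrt N)}$. The total time would be $2^{o(N)}$.

For (3), take $k$ constant again. Now $\ell=O(\log A)=O(N)$, so $2^{\mathrm{td}}=O(4^kN)$. The total time would be $2^{o(N)}\cdot2^{O(N/k)}$, which contradicts the ETH for large enough $k$. ∎

For divisible types, padding the reduction of [12, Theorem 10] gives the remaining entry of Table 2.

**Proposition 13 (★).** Assume the ETH, and let $\Gamma$ be divisible with at least two positive types. On $\Gamma$-instances, EF Orientation cannot be solved in time $2^{o(\mathrm{td})}(n+m)^{O(1)}$.

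### 3.3 Parameterization by Treewidth or Treedepth plus Maximum Weight

Theorem 6 bounds deficits, but revenues may still be large. We therefore replace each division of a link by a description that uses only small numbers. The dynamic program solves the following problem. Its marks and flags will be needed only for EFX.

> **Link Selection**
>
> **Instance:** A graph, an integer $K\ge2$, and a list of *options* for each link. An option has a cost. For each endpoint it specifies a *mark* and a *flag* in $\{0,1\}$, and an *income* and a *demand* in $[0,K]$.
>
> **Goal:** Choose one option per link, at minimum total cost, so that at every vertex (i) all marks agree, (ii) if the mark is $1$, exactly one flag is $1$, and (iii) the sum of the incomes is at least every demand.

**Lemma 14 (★).** Given a tree decomposition of width $\mathrm{tw}$, Link Selection can be solved in time $K^{O(\mathrm{tw})}$ times a polynomial in the input size.

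Consider a division of $E_{xy}$ into two shares and a donated set. Let $\mu_{xy}$ be the least value for $x$ of an edge in the share of $y$, or $\infty$ if that share is empty. The *profile* of the division consists of $r_{xy},q_{xy},\mu_{xy},r_{yx},q_{yx},\mu_{yx}$ and the number of donated edges. There are $(mw)^{O(1)}$ possible profiles. The attainable ones can be listed in time $(mw)^{O(1)}$ by adding the edges one at a time.

**Theorem 15.** Given $L$ and a tree decomposition of width $\mathrm{tw}$, Min-Charity EF Orientation can be solved in time $D^{O(\mathrm{tw})}(n+m)^{O(1)}$.

*Proof.* Create an option for each attainable profile whose two deficits are at most $D$. Its cost is the number of donated edges, and its marks and flags are $0$. On link $E_{xy}$, endpoint $x$ has income $\hat r_{xy}=\min\{r_{xy},D\}$ and demand $\hat r_{xy}+\max\{0,\delta_{xy}\}$.

Condition (iii) at $x$ says that $\sum_{z\ne y}\hat r_{xz}\ge\delta_{xy}$ for every neighbor $y$. Since $\delta_{xy}\le D$, this is equivalent to $\sum_{z\ne y}r_{xz}\ge\delta_{xy}$. By Observation 3, the valid selections describe exactly the partial EF orientations with all deficits at most $D$. By Theorem 6, one of these is optimal. Apply Lemma 14 with $K=2D$, and note that $w\le D$. ∎

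A tree decomposition of width at most $2\mathrm{tw}+1$ can be computed in time $2^{O(\mathrm{tw})}n$ [14], and an optimal treedepth decomposition in time $2^{O(\mathrm{td}^2)}n$ [17]. For divisible instances $D$ does not depend on $L$. For the others we take $L=2^{\mathrm{td}}$.

**Corollary 16.** Up to a factor $(n+m)^{O(1)}$, Min-Charity EF Orientation can be solved in time $w^{O(\mathrm{tw})}$ on divisible instances, $w^{O(\mathrm{td})}2^{O(\mathrm{td}^2)}$ on intermediate instances, and $w^{O(\mathrm{td}\cdot2^{\mathrm{td}})}$ on all instances.

Our results also locate the boundary of tractability among vertex-deletion parameters.

**Corollary 17.** Fix a non-divisible finite set $\Gamma$ of types and a subgraph-closed class $\mathcal C$ of simple graphs. Parameterize EF Orientation on $\Gamma$-instances by the size $k$ of a given vertex set whose deletion leaves an underlying graph in $\mathcal C$. The problem is in FPT if $\mathcal C$ excludes some path, and W[1]-hard otherwise.

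*Proof.* If $\mathcal C$ excludes the path on $p$ vertices, a depth-first search of the remaining graph shows that $\mathrm{td}\le k+p$, and Corollary 16 applies. Otherwise $\mathcal C$ contains every disjoint union of paths, and the first reduction of Theorem 11 applies with deletion set $H$. ∎

## 4 EFX Orientations

The following facts are immediate from Definition 1.

**Observation 18.** In a partial EFX orientation, $v_x(X_x)\ge v_x(X_y)-w$ for all $x,y$. If $x$ envies $y$, then every edge of $X_y$ has positive value for $x$. In particular, $\varnothing\ne X_y\subseteq E_{xy}$.

### 4.1 From EF to EFX Orientations

The reduction of [12, Theorem 19] transfers our lower bounds. We repeat its short proof to check that it respects the permitted types.

**Corollary 19.** If $\{0,0\}\in\Gamma$, then Theorems 11 and 12 and Proposition 13 also hold for EFX Orientation.

*Proof.* Add two vertices joined by an edge $e^*$ of any positive type in $\Gamma$. Join both of them to every old vertex by an edge of type $\{0,0\}$. This takes logarithmic space and raises each of our structural parameters by at most $2$.

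An EF orientation of the old instance extends to an EFX orientation: orient $e^*$ arbitrarily and give the new zero edges to the old vertices.

Conversely, in an EFX orientation the holder of $e^*$ is envied by the other new vertex. By Observation 18, it holds nothing else. So every old vertex holds a zero edge, and by Observation 18 again, no old vertex is envied. The restriction to the old edges is EF. ∎

For example, EFX Orientation with symmetric weights in $\{0,2,3\}$ is W[1]-hard parameterized by treewidth.

### 4.2 Parameterization by Treewidth or Treedepth plus Maximum Weight

An envied vertex cannot take edges from a second link, so trimming is not available to it. We treat envied and unenvied vertices separately. Call a partial EFX orientation *optimal* if it donates as few edges as possible.

**Lemma 20.** There is an optimal partial EFX orientation in which all deficits of unenvied vertices are at most $D$.

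*Proof.* Take an optimal $O$ that minimizes $\Phi$. Suppose that $i$ is unenvied and $\delta_{ij}>D$. By Observation 18, Lemma 5 applies and yields $O'$ and $S$.

Suppose $x$ envies $y$ in $O'$. Then $x\notin S$ by (2), and $x$ envies $y$ in $O$ by (3). Hence $y\ne i$ and $X_y\subseteq E_{xy}$, so $X'_y=X_y$ by (4). The value of $x$ has not decreased, so its envy is still not strong. Thus $O'$ is EFX and optimal, and (1) contradicts the choice of $O$. ∎

An envied vertex may have large deficits. However, on the links where it holds nothing, its deficits are almost determined by the input.

**Lemma 21 (★).** In an optimal partial EFX orientation, let $i$ be an envied vertex whose share of $E_{ij}$ is empty. Then the donated edges of $E_{ij}$ are worth at most $6w^3$ to $i$.

**Theorem 22.** Given $L$ and a tree decomposition of width $\mathrm{tw}$, Min-Charity EFX Orientation can be solved in time $D^{O(\mathrm{tw})}(n+m)^{O(1)}$. In particular, Corollary 16 also holds for this problem.

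*Proof.* Suppose some vertices are marked. Put $\tilde q_{xy}=q_{xy}-\mu_{xy}$ if $y$ is marked and its share of $E_{xy}$ is non-empty. Otherwise put $\tilde q_{xy}=q_{xy}$. Consider the following condition.

> (∗) Every marked vertex has exactly one non-empty share, and $v_x(X_x)\ge\tilde q_{xy}$ for all adjacent $x,y$.

Condition (∗) implies EFX, because $\mu_{xy}$ is subtracted only when $X_y\subseteq E_{xy}$. Conversely, a partial EFX orientation satisfies (∗) when exactly the envied vertices are marked.

We express (∗) as an instance of Link Selection. Let $Q=7w^3$. For a non-isolated vertex $x$, let $p_1\ge p_2$ be the two largest of the values $v_x(E_{xy})$ over its links, counted with multiplicity. If $x$ has only one link, put $p_2=0$. Define
$$C_x=[p_1-Q,p_1]\cup[p_2-Q,p_2],\qquad \operatorname{rk}_x(t)=|\{u\in C_x:u\le t\}|.$$
The function $\operatorname{rk}_x$ is non-decreasing. For $u\in C_x$, we have $t\ge u$ if and only if $\operatorname{rk}_x(t)\ge\operatorname{rk}_x(u)$.

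An option for a link consists of an attainable profile and a mark for each endpoint. Its cost is the number of donated edges. The flag of an endpoint is $1$ exactly when its share is non-empty. Each endpoint $x$, with other endpoint $y$, must meet the requirement below and receives the stated income and demand.

| State of $x$ | Requirement | Income | Demand |
|---|---|---|---|
| Unmarked | $\delta_{xy}\le D$ | $\hat r_{xy}=\min\{r_{xy},D\}$ | $\hat r_{xy}+\max\{0,\tilde q_{xy}-r_{xy}\}$ |
| Marked, non-empty share | $r_{xy}\ge\tilde q_{xy}$ | $\operatorname{rk}_x(r_{xy})$ | $0$ |
| Marked, empty share | $\tilde q_{xy}\ge v_x(E_{xy})-Q$ | $0$ | $\operatorname{rk}_x(\tilde q_{xy})$ |

Consider a selection that satisfies (i) and (ii). We claim that (iii) holds at $x$ if and only if $v_x(X_x)\ge\tilde q_{xy}$ for all neighbors $y$.

If $x$ is unmarked, this follows as in Theorem 15, since $\tilde q_{xy}-r_{xy}\le\delta_{xy}\le D$.

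Suppose $x$ is marked and its non-empty share lies in $E_{xz}$. Then $v_x(X_x)=r_{xz}$, and the requirement on this link gives the inequality for $y=z$. If $x$ has no other link, we are done. Otherwise, let $u=\max_{y\ne z}\tilde q_{xy}$ and $p=\max_{y\ne z}v_x(E_{xy})$. We have $p\in\{p_1,p_2\}$, and the requirements give $p-Q\le u\le p$. So $u\in C_x$. Condition (iii) reads $\operatorname{rk}_x(r_{xz})\ge\operatorname{rk}_x(u)$, which is equivalent to $r_{xz}\ge u$. This proves the claim.

Every valid selection therefore describes a partial EFX orientation of the same cost. Conversely, take the optimal orientation of Lemma 20 and mark its envied vertices. The three requirements hold by Lemma 20, by (∗), and by Lemma 21, respectively; the last uses $6w^3+w\le Q$. So this orientation gives a valid selection.

It remains to apply Lemma 14 with $K=\max\{2D,2Q+2\}\le D^{O(1)}$. ∎

## 5 Conclusion

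Assuming FPT ≠ W[1], the maximum shared weight in the treewidth algorithms of [12] cannot in general be replaced by the maximum weight. For a fixed set of types, EF Orientation is fixed-parameter tractable in treewidth exactly when the set is divisible. The same holds for EFX Orientation when zero edges are permitted. With treedepth in place of treewidth the replacement is always possible, at a cost that reflects how fast deficits can grow along a path.

Two gaps remain. For skewed types, our upper bound $2^{O(\mathrm{td}\cdot2^{\mathrm{td}})}$ and our ETH lower bound differ by a factor $\mathrm{td}$ in the exponent. Also, our EFX lower bounds use edges of type $\{0,0\}$, and we do not know where the boundary lies for EFX when this type is forbidden.

## Appendix A: Proofs for Section 3

*Proof of Proposition 13.* After scaling, $\Gamma$ permits symmetric edges of weights $1$ and $r$, for some integer $r\ge2$.

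Take a 3-SAT formula with $N$ variables and clauses. Replace the occurrences of each variable by fresh copies, and force the copies to be equal by a cycle of implications. The new formula has size $O(N)$, and each literal occurs at most twice.

Create a vertex for each literal and each clause. Join opposite literals by an edge of weight $r$. A literal that lies in $o\le2$ clauses is joined to each of them by a unit edge. If $o<r$, it is also joined to a private leaf by $2(r-o)$ unit edges.

In an EF orientation, a literal that does not hold its edge of weight $r$ needs $r$ unit edges. At most $r-o$ come from its leaf, so it keeps all its clause edges. Every clause vertex needs an edge. Hence the literals that hold the edges of weight $r$ satisfy the formula.

Conversely, take a satisfying assignment. True literals take the edges of weight $r$ and give away their clause edges. False literals keep their clause edges, and the links to the private leaves are divided equally. Every literal has value at least $r$ and every clause has an edge, so this orientation is EF.

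Since $\mathrm{td}\le n+m=O(N)$, the lower bound follows. ∎

*Proof of Lemma 14.* Use a nice tree decomposition with empty root and leaf bags, in which every link is introduced exactly once [7, Chapter 7]. The *state* of a bag vertex records its mark and three quantities, taken over its links introduced so far:

- the number of flags equal to $1$, capped at $2$;
- the sum of the incomes, capped at $K$;
- the largest demand.

For each node and each assignment of states to its bag, we store the least cost of a selection on the links introduced in its subtree that produces these states and satisfies (i)–(iii) at all forgotten vertices. The transitions are as follows.

- *Introduce vertex.* Try both marks, and set the three quantities to $0$.
- *Introduce link.* Try every option whose marks agree with the states of its endpoints. Update these two states and add the cost.
- *Forget vertex.* All links of the vertex have been introduced, so keep only the states that satisfy (ii) and (iii). The caps do not affect these tests, since demands are at most $K$.
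- *Join.* Combine pairs of entries with equal marks. Add the costs, add flag counts and incomes subject to the caps, and take the larger demands. This is correct because the two subtrees introduce disjoint sets of links.

When several transitions produce the same assignment of states, we keep the least cost. Each table has at most $(6(K+1)^2)^{\mathrm{tw}+1}$ entries, and the entry at the root is the optimum. ∎

## Appendix B: Proofs for Section 4

*Proof of Lemma 21.* Let $F$ be the set of donated edges of $E_{ij}$ that have positive value for $i$. It suffices to prove $|F|\le6w^2$. Suppose otherwise. We construct a partial EFX orientation that donates fewer edges. Throughout, $X$ denotes the original bundles.

First, $i$ donates one edge of $X_i$. It loses value at most $w$. Since the original orientation is EFX, nobody now envies $i$.

*Case 1: $F$ contains $w+1$ edges of value $0$ for $j$.* Give these edges to $i$. Its value now exceeds its original value, it is still unenvied, and no other bundle has changed. The result is EFX and donates fewer edges.

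*Case 2: at most $w$ edges of $F$ have value $0$ for $j$.* Then $F$ has more than $5w^2$ positive edges. The ordered pair $(v_i(e),v_j(e))$ takes at most $w^2$ values on them. So we can choose $2w^2$ disjoint pairs of *twins*, that is, edges with the same ordered pair of values.

Next, $j$ donates some edges.

- If $j$ was originally envied by a vertex other than $i$, its share of $E_{ij}$ is empty by Observation 18. It donates any one edge of $X_j$.
- Otherwise, it donates $2w$ edges of $X_j$ that have positive value for $i$, or all such edges if there are fewer.

In both cases $j$ loses value at most $2w^2$. Finally, give one twin of each pair to $i$ and the other to $j$. Each of them gains at least $2w^2$, so no vertex has less value than it had originally.

We check that neither $i$ nor $j$ is envied.

- A third vertex does not value the twins. If it originally envied $i$ or $j$, that vertex has donated an edge, which removes the envy by the EFX property.
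- Vertex $j$ does not envy $i$. The only edges of $E_{ij}$ that $i$ holds are twins of edges held by $j$.
- For the envy of $i$ towards $j$, the twins cancel. The rest of the bundle of $j$ is worth either $0$ to $i$, or at most $v_i(X_j)-2w\le v_i(X_i)-w$ by Observation 18. The rest of the bundle of $i$ is worth at least as much.

All other bundles are unchanged and no value has decreased, so the result is EFX. The number of donated edges has changed by at most $1+2w-4w^2<0$.

Both cases contradict optimality. ∎
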